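\documentclass[a4paper]{amsart}
\usepackage{amssymb,booktabs}
\usepackage[colorlinks=true]{hyperref}
\usepackage[nameinlink,noabbrev]{cleveref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\crefname{equation}{Eq.}{Eqs.}
\crefname{section}{Sec.}{Sections}
\crefname{table}{Tab.}{Tables}
\crefname{thm}{Thm.}{Theorems}
\crefname{lem}{Lem.}{Lemmas}
\crefname{prop}{Prop.}{Propositions}
\crefname{defn}{Def.}{Definitions}
\crefname{rem}{Rem.}{Remarks}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ov}{Ov}

\title{The Price of a Fixed Grading}
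\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{62C20, 68Q32, 62J05}
\keywords{graded vector spaces, grade selection, sample complexity, minimax lower bounds, ellipsoids}

\begin{document}

\begin{abstract}
A grading rescales the coordinates of a representation space and thereby specifies a prior, an ellipsoid of targets. In Shaska's graded language models it is selected from a profile of the target and a profile of the data, without reference to the accuracy sought. We determine what this costs in the Gaussian linear model where the minimax theory of grading is posed.

In dimension $d$, the best fixed grading needs in the worst case $\Theta(\sqrt d)$ times as many samples as a grading tuned to the accuracy. This holds with both profiles known exactly, and for every bound $C>1$ on the ratio of two multipliers. If the fixed grading is allowed $\rho$ times the error, $1\le\rho<C^2$, the factor is
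\[
\Theta\big(d^{1/(n+1)}\big),\qquad n=\Big\lfloor \frac{\rho\,(C^2-1)}{C^2-\rho}\Big\rfloor ,
\]
so the exponent is a step function of $\rho$. At equal sample sizes, with unbounded multipliers and signal-to-noise ratio at most one, the optimal risk ratio is $(1+o(1))\log d/\log\log d$.

There are instances on which every grading in the admissible cone, the fourth-root grading included, loses a factor of order $d$, the largest possible. Without a clip, a different closed formula attains $\sqrt d$. The proofs rest on a formula for the sample complexity of an arbitrary ellipsoid, valid up to absolute constants at the exact accuracy prescribed and at every noise level.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A graded language model multiplies the $j$-th coordinate of its representation space by a factor $g_j=\lambda^{q_j}$. The construction is due to Shaska \cite{GT,GLLM}. It leaves the representable functions unchanged and alters the norm needed to represent a given target. In \cite{GLLM} the effect is measured, for a linear read-out, by the gain
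\[
\Lambda(g)=\Big(\sum_{j=1}^d\alpha_jg_j^{-2}\Big)\Big(\sum_{j=1}^d\tau_jg_j^2\Big),
\]
where $\alpha$ is the profile of the target and $\tau$ that of the data. The gradings with $\Lambda<1$ form the admissible cone, and the minimum is at the fourth-root grading $g_j\propto(\alpha_j/\tau_j)^{1/4}$. In practice the ratio of two multipliers is bounded by a clip $C$, and then $\Lambda\ge C^{-2}$.

The gain does not involve the accuracy, so it recommends one grading for all accuracies. For geometric profiles, \cite[Thm.~4.1]{GLLM} shows that $\Lambda$ is, up to constants, a ratio of minimax risks on a window of sample sizes. On that window the zero estimator is minimax up to a constant \cite[Lem.~4(iii)]{GLLM}. We ask how well the grades can be chosen for the rest of the learning curve. Is there any rule, given the two profiles exactly, whose output is nearly the best grading at every accuracy?

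There is not, and the loss can be determined. Call the \emph{overhead} of a grading at slack $\rho$ the largest factor by which the sample size it needs for error $\rho\eps$ exceeds the sample size that the best grading for $\eps$ needs for error $\eps$ (\cref{def:overhead}). Our main result, \cref{thm:staircase}, is that the least overhead which can be guaranteed in dimension $d$ at clip $C$ is
\begin{equation}
\label{eq:main}
\Theta_{\rho,C}\big(d^{1/(n+1)}\big),\qquad
n=\Big\lfloor \frac{\rho\,(C^2-1)}{C^2-\rho}\Big\rfloor,\qquad 1\le\rho<C^2 ,
\end{equation}
with $n=\lfloor\rho\rfloor$ when there is no clip. At equal error this is $\sqrt d$ for every $C>1$. It remains a power of $d$ until $\rho$ reaches $C^2$, a slack at which the ungraded model already has overhead at most $1$. \Cref{tab:steps} lists the first steps at the clip planned in \cite{GLLM}. If $r$ gradings may be prepared in advance, the overhead at equal error is of order $d^{1/(r+1)}$. If risks are compared at equal sample sizes, with no clip and signal-to-noise ratio at most one, the optimal ratio is $(1+o(1))\log d/\log\log d$ (\cref{thm:risk}).

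\begin{table}[h]
\centering
\begin{tabular}{@{}lcccccc@{}}
\toprule
slack $\rho$ & $[1,\frac85)$ & $[\frac85,2)$ & $[2,\frac{16}7)$ & $[\frac{16}7,\frac52)$ & $\cdots$ & $[4,\infty)$\\
\midrule
overhead & $d^{1/2}$ & $d^{1/3}$ & $d^{1/4}$ & $d^{1/5}$ & $\cdots$ & $\le1$\\
\bottomrule
\end{tabular}
\caption{Order of the optimal overhead of one grading at $C=2$.}
\label{tab:steps}
\end{table}

These bounds measure how far the selection procedure of \cite{GLLM} can be improved. No grading has overhead above $O(d)$, and there are instances on which the entire admissible cone has overhead of that order (\cref{prop:cone}). The worst case of the procedure can therefore be lowered from $d$ to $\sqrt d$, and no further. Without a clip, \cref{prop:closed-form} does so with $g_j=(\alpha_j\tau_j+t)/\sqrt{\tau_j}$ for a specified $t$.

The closest statistical results concern a single ellipsoid. Its minimax risk in the sequence model is described by Pinsker \cite{Pinsker} and by Donoho, Liu and MacGibbon \cite{DLM}. For random designs, Pathak, Wainwright and Xiao \cite{PWX} determine the risk up to a universal factor; see also \cite{PN}, and \cite{AL} for linear prediction rules. A constant factor in the risk is too coarse for \cref{eq:main}, since a constant change in $\rho$ changes the exponent. We therefore prove in \cref{thm:ellipsoid} a form of Pinsker's bound in which all constants fall on the sample size and none on the error. The benefit of adapting a weighting to the target is studied in \cite{WX} for ridge regression, and in \cite{HLLL} for spectral algorithms across noise levels. We know of no earlier work on how well one ellipsoid through a given target can compete with all the others.

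The form of the question comes from simultaneous approximation in combinatorial optimisation \cite{GM,GMS}, and so does the geometric bucketing in \cref{lem:cover}. For a scheduling problem, Gupta, Moondra and Singh \cite{GMS} show that a single solution can lose a factor $\sqrt d$ and that $\Omega(\log d/\log\log d)$ solutions can be needed. Their objectives are norms of load vectors, and we do not use their results. The steps in \cref{eq:main} come from the exact cost of merging $n$ clipped gradings into one (\cref{lem:merge}).

\Cref{sec:background} fixes the model, \cref{sec:ellipsoid} treats one ellipsoid, and \cref{sec:overhead} proves the main theorems. \Cref{sec:selection} applies them to grade selection and records their scope.

\section{Background: Graded Target Classes}
\label{sec:background}

\subsection{The Model}

We use the Gaussian model of \cite[Sec.~4]{GLLM} at squared loss, with arbitrary profiles and $d\ge2$. An \emph{instance} consists of a positive diagonal covariance $\Sigma$, a target $w^*\in\R^d$ with no zero coordinate, and a noise level $\sigma\ge0$. After rescaling, $\|w^*\|_2=1$ and $\tr\Sigma=1$, and the profiles are $\alpha_j=(w_j^*)^2$ and $\tau_j=\Sigma_{jj}$.

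A \emph{grading} is a vector $g\in\R_{>0}^d$. With $G=\diag(g)$, its target class is calibrated at $w^*$ as in \cite[Def.~3 and Conj.~2]{GLLM}:
\[
\mathcal F_g=\big\{w\in\R^d:\ \|G^{-1}w\|_2\le\|G^{-1}w^*\|_2\big\}.
\]
One observes $m$ independent pairs $(x,y)$ with $x\sim N(0,\Sigma)$ and $y=\langle w,x\rangle+\xi$, where $\xi\sim N(0,\sigma^2)$ is independent of $x$. The minimax risk and the sample complexity are
\[
\cR_m(g)=\inf_{\hat w}\sup_{w\in\mathcal F_g}\E\|\Sigma^{1/2}(\hat w-w)\|_2^2,
\qquad
m_g(\eps)=\min\{m\ge0:\cR_m(g)\le\eps\}.
\]
The infimum is over all estimators. Allowing randomised estimators, or predictors nonlinear in $x$, does not change it, by Jensen's inequality and orthogonal projection.

For $1<C\le\infty$ let $\cG_C$ be the set of gradings with $\max_jg_j\le C\min_jg_j$. Since $\mathcal F_g$ is unchanged by scaling $g$, this is the clipped region of \cite{GLLM}. The benchmarks are
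\[
\cR_m^\star=\inf_{g\in\cG_C}\cR_m(g),\qquad m^\star(\eps)=\min_{g\in\cG_C}m_g(\eps).
\]

\begin{defn}[Overhead]
\label{def:overhead}
The \emph{overhead} of gradings $g^1,\dots,g^r$ at slack $\rho\ge1$ is
\[
\Ov_\rho(g^1,\dots,g^r)=\sup_{0<\eps\le\cR_0^\star/2}\ \frac{\min_i m_{g^i}(\rho\eps)}{m^\star(\eps)} .
\]
The \emph{optimal overhead} is
\[
\cK_d(\rho,r,C)=\sup_{\text{instances}}\ \inf_{g^1,\dots,g^r\in\cG_C}\Ov_\rho(g^1,\dots,g^r).
\]
\end{defn}

The range of $\eps$ asks that the data at least halve the best risk available without data; in particular $m^\star(\eps)\ge1$. The gradings may depend on the whole instance, so a lower bound on $\cK_d$ applies to every selection rule.

\subsection{Caps and Shares}

Attach to a grading its \emph{weights} $u_j$ and \emph{caps} $c_j$, and to the instance its \emph{energies} $e_j$:
\[
u_j=\frac{g_j^{-2}}{\sum_k\alpha_kg_k^{-2}},\qquad c_j=\frac{\tau_j}{u_j},\qquad e_j=\alpha_j\tau_j .
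\]
The weights of gradings in $\cG_C$ are exactly the positive vectors with $\langle\alpha,u\rangle=1$ and $\max u\le C^2\min u$. We have $\sum_je_j/c_j=1$, hence $c_j\ge e_j$, and $\Lambda(g)=\sum_jc_j$. In the coordinates $\theta=\Sigma^{1/2}w$ and $z=\Sigma^{-1/2}x$ the design is standard Gaussian, the loss is $\|\hat\theta-\theta\|_2^2$, and $\mathcal F_g$ is the ellipsoid
\[
\Theta(c)=\Big\{\theta:\ \sum_j\theta_j^2/c_j\le1\Big\}.
\]
Write $\cR_m(c)$ and $m(c,\eps)$ for the minimax risk and sample complexity of $\Theta(c)$. The risk is nonincreasing in $m$, and $\cR_0(c)=c_{\max}:=\max_jc_j$.

The \emph{share} of a set $T$ of coordinates is the fraction of the norm budget that the target spends on it,
\[
p_g(T)=\sum_{j\in T}\alpha_ju_j=\sum_{j\in T}e_j/c_j .
\]
Suppose $g\in\cG_C$ with $\kappa=C^2<\infty$, and let $x=\sum_{j\in T}\alpha_j$. Comparing weights inside and outside $T$ gives $(1-x)\,p_g(T)\le\kappa x\,(1-p_g(T))$, that is,
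\begin{equation}
\label{eq:share}
p_g(T)\le\varphi_\kappa(x):=\frac{\kappa x}{\kappa x+1-x}.
\end{equation}
The function $\varphi_\kappa$ is strictly concave on $[0,1]$, vanishes at $0$, and satisfies $\varphi_\kappa(x)\ge x$.

\section{Sample Complexity of an Ellipsoid}
\label{sec:ellipsoid}

\begin{defn}[Effective Dimension]
\label{def:N}
For $c\in\R^d_{>0}$, $b\ge0$ and $\eps>0$ set
\[
S(c,b)=\sum_{j=1}^d\Big(1-\sqrt{b/c_j}\Big)_+^2,
\qquad
N(c,\eps)=\inf_{0\le b<\eps}\frac{S(c,b)}{1-b/\eps}.
\]
\end{defn}

The summands of $S$ are the squares of Pinsker's shrinkage weights \cite{Pinsker}, and $b$ is the part of the error allotted to bias.

\begin{lem}
\label{lem:basic}
\leavevmode
\begin{enumerate}
\item[(i)] $N(c,\eps)\le d$, and $N(c,\eps)$ is nonincreasing in $\eps$.
\item[(ii)] If $b\le c_{\max}/2$ then $S(c,b)\ge1/12$. Hence $N(c,\eps)\ge1/12$ for $\eps\le c_{\max}/2$.
\item[(iii)] If $\rho\ge1$ and $c'\le\rho c$ coordinatewise, then $N(c',\rho\eps)\le N(c,\eps)$ and $\cR_m(c')\le\rho\,\cR_m(c)$.
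\end{enumerate}
\end{lem}

\begin{proof}
For (i) take $b=0$; monotonicity is immediate. For (ii), the largest cap contributes at least $(1-2^{-1/2})^2>1/12$. For (iii), $S(c',\rho b)\le S(c,b)$ gives the first claim. For the second, divide the responses by $\sqrt\rho$ and add independent noise to restore the variance $\sigma^2$. This produces a sample with parameter $\theta/\sqrt\rho\in\Theta(c)$.
\end{proof}

The next two lemmas are standard estimates, included with proofs.

\begin{lem}
\label{lem:sign}
Let $y=\vartheta z+W$, where $z\in\R^m$ is known, $\vartheta$ is uniform on $\{\pm\sqrt h\}$, and $W\sim N(0,M)$ is independent of $\vartheta$, with $M\succ0$. Every estimator satisfies $\E(\hat\vartheta-\vartheta)^2\ge h\,(1-h\,z^\top M^{-1}z)$.
\end{lem}

\begin{proof}
Put $q=h\,z^\top M^{-1}z$. The posterior mean is $\sqrt h\tanh(\sqrt h\,z^\top M^{-1}y)$, so the Bayes risk is $h\,(1-\E\tanh(q+\sqrt qX))$ with $X\sim N(0,1)$. Since $\tanh$ is odd and $1$-Lipschitz, the expectation is at most $q$.
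\end{proof}

\begin{lem}
\label{lem:wishart}
Let $Z_i$ be finitely many independent standard Gaussian vectors in $\R^m$. If $h>0$, $0\le v_i\le h$ and $\sum_iv_i\ge(2m+2)h$, then $\E\tr\big(\sum_iv_iZ_iZ_i^\top\big)^{-1}\le1/h$.
\end{lem}

\begin{proof}
Decreasing the $v_i$ increases the left side, so assume $\sum_iv_i=kh$ with $k=2m+2$. The left side is convex in $v$, and each vertex of the polytope $\{0\le v_i\le h,\ \sum_iv_i=kh\}$ has $k$ entries equal to $h$ and the rest zero. At a vertex, the mean of the inverse Wishart law gives the value $m/(h(k-m-1))\le1/h$.
\end{proof}

\begin{thm}
\label{thm:ellipsoid}
Let $A=10^7$. For all $c\in\R^d_{>0}$, $\sigma\ge0$ and $\eps>0$,
\begin{equation}
\label{eq:upper}
m(c,\eps)\le3+24\,(1+\sigma^2/\eps)\,N(c,\eps).
\end{equation}
If $\eps\le c_{\max}/2$, then
\begin{equation}
\label{eq:two-sided}
A^{-1}(1+\sigma^2/\eps)\,N(c,\eps)\ \le\ m(c,\eps)\ \le\ 60\,(1+\sigma^2/\eps)\,N(c,\eps).
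\end{equation}
\end{thm}

\begin{proof}[Proof of the upper bounds]
Fix $b\in[0,\eps)$ and $\theta\in\Theta(c)$. Put $\omega_j=(1-\sqrt{b/c_j})_+$ and $S=S(c,b)=\|\omega\|_2^2$. The set $H=\{j:c_j>4b\}$ has size $k\le4S$, and $T:=\sum_{j\notin H}\theta_j^2\le4b$.

With $2k+2$ samples, let $\tilde\theta$ be least squares on the coordinates in $H$, extended by zero. The omitted coordinates act as independent Gaussian noise of variance $T$, so $\Delta=\theta-\tilde\theta$ satisfies
\[
\E\|\Delta\|_2^2=T+(\sigma^2+T)\frac{k}{k+1}\le\sigma^2+8\eps .
\]
With $m'$ fresh samples put
\[
\bar\theta=\tilde\theta+\frac1{m'}\sum_{i=1}^{m'}z_i\big(y_i-\langle\tilde\theta,z_i\rangle\big),
\qquad \hat\theta_j=\omega_j\bar\theta_j .
\]
Given $\tilde\theta$, the coordinate $\bar\theta_j$ has mean $\theta_j$ and variance $(\sigma^2+\|\Delta\|_2^2+\Delta_j^2)/m'$. Since $(1-\omega_j)^2\le b/c_j$,
\[
\E\|\hat\theta-\theta\|_2^2\le b+16(\sigma^2+\eps)S/m' .
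\]
This is at most $\eps$ for $m'=1+\lfloor16(\sigma^2+\eps)S/(\eps-b)\rfloor$. Adding the first $2k+2\le8S+2$ samples and taking the infimum over $b$ gives \cref{eq:upper}. The upper bound in \cref{eq:two-sided} follows from \cref{lem:basic}(ii).
\end{proof}

\begin{proof}[Proof of the lower bound]
Following Pinsker, we condition a Gaussian prior on the ellipsoid. One further coordinate carries a random sign, and the risk in that coordinate pays for the conditioning.

Assume $c_1\ge2\eps$ and $\cR_m(c)\le\eps$. Then $m\ge1$. Let $Z_j\in\R^m$ be the columns of the design matrix $Z$. If $\sigma>0$, \cref{lem:sign} applied to $\theta=(\pm\sqrt{2\eps},0,\dots,0)$ gives $\eps\ge2\eps(1-2\eps m/\sigma^2)$, so $m\ge\sigma^2/(4\eps)$. In all cases $5m\ge1+\sigma^2/\eps$. Set
\[
\delta=\frac{\sigma^2+\eps}{1600\,m}\le\frac{\eps}{320},\qquad\gamma=\frac1{250}.
\]
Since $18\cdot250\cdot1600<A$, it suffices to prove
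\begin{equation}
\label{eq:goal}
N(c,\eps)\le18\,\eps/(\gamma\delta).
\end{equation}

\emph{Step 1: the variances.} Let $\bar c_j=\min\{c_j,2\eps\}$. For $b\in[\eps/2,2\eps]$ and $j\ge2$ define
\[
\ell_j=(1-b/\bar c_j)_+,\qquad v_j=\gamma\delta\,\ell_j,\qquad
B(b)=\frac{\delta}{2\eps}+\sum_{j\ge2}\frac{v_j}{\bar c_j}+8\Big(\sum_{j\ge2}\frac{v_j^2}{\bar c_j^2}\Big)^{1/2}.
\]
If $c_j\le2\eps$ then $(1-\sqrt{b/c_j})_+\le\ell_j$. If $c_j>2\eps$ and $b\le\eps$ then $\ell_j\ge1/2$. Hence
\begin{equation}
\label{eq:S-ell}
S(c,b)\le1+4\|\ell\|_2^2\qquad(\eps/2\le b\le\eps).
\end{equation}
Suppose $B(\eps/2)\le1$. At $b=\eps/2$ we then have $\|\ell\|_2^2\le\sum_j\ell_j\le2\eps/(\gamma\delta)$, so $N(c,\eps)\le2S(c,\eps/2)\le2+16\eps/(\gamma\delta)$, which gives \cref{eq:goal}.

Otherwise, since $B$ is continuous and $B(2\eps)<1$, we may fix $b\in(\eps/2,2\eps)$ with $B(b)=1$. Wherever $v_j>0$ we have $\bar c_j>b>\eps/2$. Thus $9/10\le9\sum_jv_j/\bar c_j\le18\sum_jv_j/\eps$, and
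\begin{equation}
\label{eq:mass}
\sum_{j\ge2}v_j\ge\eps/20 .
\end{equation}

\emph{Step 2: the effective noise.} For $j\ge1$ let $M_j=\sigma^2I_m+\sum_{i\ge2,\,i\ne j}v_iZ_iZ_i^\top$, which is independent of $Z_j$. We claim that $M_j\succ0$ almost surely and
\begin{equation}
\label{eq:noise}
\E\,Z_j^\top M_j^{-1}Z_j=\E\tr M_j^{-1}\le1/(8\delta).
\end{equation}
If $\sigma^2\ge\eps$, this follows from $\tr M_j^{-1}\le m/\sigma^2$. If $\sigma^2<\eps$, then $v_i\le\delta\le\eps/(800m)$, and \cref{eq:mass} gives $\sum_{i\ne j}v_i\ge\eps/25$. \Cref{lem:wishart} applies with $h=\eps/(100m)\ge8\delta$ and proves the claim.

\emph{Step 3: the prior.} Let $\theta_1$ be uniform on $\{\pm\sqrt\delta\}$ and $\theta_j\sim N(0,v_j)$ for $j\ge2$, all independent. Write $\theta'=(\theta_j)_{j\ge2}$ and
\[
\Omega=\Big\{\sum_{j\ge2}\theta_j^2/\bar c_j\le1-\frac\delta{2\eps}\Big\}.
\]
On $\Omega$ we have $\theta\in\Theta(c)$. The sum has variance $2\sum_jv_j^2/\bar c_j^2$, so $B(b)=1$ and Chebyshev's inequality give $\Pr(\Omega)\ge31/32$. The worst-case risk of any estimator $\hat\theta$ is at least $\E[\|\hat\theta-\theta\|_2^2\mid\Omega]$, which we bound in two parts.

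For the first coordinate we may assume $|\hat\theta_1|\le\sqrt\delta$, so that the squared error is at most $4\delta$. Given $Z$ and $\theta_1$, the response vector has law $N(\theta_1Z_1,M_1)$. By \cref{lem:sign} and \cref{eq:noise} the unconditioned mean squared error is at least $7\delta/8$. Therefore
\begin{equation}
\label{eq:head}
\E[(\hat\theta_1-\theta_1)^2\mid\Omega]\ge7\delta/8-4\delta/32=3\delta/4 .
\end{equation}

For the other coordinates, reveal $\theta_1$ and let $\mathcal D=(Z,y,\theta_1)$. Under the unconditioned prior, $\zeta=\theta'-\E[\theta'\mid\mathcal D]$ has law $N(0,P)$ given $\mathcal D$, where $P\preceq\diag(v)$ depends only on $Z$. Its diagonal is
\[
P_{jj}=\frac{v_j}{1+v_jZ_j^\top M_j^{-1}Z_j}\ge v_j-v_j^2\,Z_j^\top M_j^{-1}Z_j ,
\]
so $\E\tr P\ge\sum_jv_j-\|v\|_2^2/(8\delta)$. Write $\hat\theta'-\E[\theta'\mid\mathcal D]$ as a multiple of a $\mathcal D$-measurable unit vector $\nu$. Then
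\[
\|\hat\theta'-\theta'\|_2^2\ge\|\zeta\|_2^2-\langle\zeta,\nu\rangle^2,
\qquad \E\langle\zeta,\nu\rangle^2\le\max_jv_j\le\|v\|_2 .
\]
Moreover $\E\big|\|\zeta\|_2^2-\tr P\big|\le(2\,\E\tr P^2)^{1/2}\le\sqrt2\,\|v\|_2$, and $\Omega$ is independent of $Z$, hence of $P$. It follows that
\begin{equation}
\label{eq:tail}
\E[\|\hat\theta'-\theta'\|_2^2\mid\Omega]\ge\E\tr P-\frac{(1+\sqrt2)\|v\|_2}{\Pr(\Omega)}
\ge\sum_jv_j-\frac{\|v\|_2^2}{8\delta}-3\|v\|_2 .
\end{equation}

\emph{Step 4: the margin.} By \cref{eq:head,eq:tail},
\[
\eps\ge\cR_m(c)\ge\frac{3\delta}4+\sum_jv_j-\frac{\|v\|_2^2}{8\delta}-3\|v\|_2 .
\]
Since $b/\bar c_j=1-\ell_j\le1$ wherever $v_j>0$,
\[
b=b\,B(b)\le\frac{b\delta}{2\eps}+\sum_jv_j(1-\ell_j)+8\|v\|_2 .
\]
Subtract, substitute $v=\gamma\delta\ell$, and use $11\|\ell\|_2\le\frac12\|\ell\|_2^2+\frac{121}2$:
\[
(\eps-b)\Big(1-\frac\delta{2\eps}\Big)
\ge\frac\delta4+\gamma\delta\Big[\Big(1-\frac\gamma8\Big)\|\ell\|_2^2-11\|\ell\|_2\Big]
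\ge\gamma\delta\Big(2+\frac14\|\ell\|_2^2\Big).
\]
Thus $b<\eps$, and $\eps-b\ge\gamma\delta\,S(c,b)/16$ by \cref{eq:S-ell}. Using this $b$ in \cref{def:N} gives \cref{eq:goal}.
\end{proof}

\section{The Overhead of a Fixed Grading}
\label{sec:overhead}

For a grading with caps $c$ write $S_g(b)=S(c,b)$ and $N_g(\eps)=N(c,\eps)$, and set $N^\star(\eps)=\inf_{g\in\cG_C}N_g(\eps)$. For $\eps\le\cR_0^\star/2$, \cref{lem:basic,thm:ellipsoid} give
\begin{equation}
\label{eq:benchmark}
1/12\le N^\star(\eps)\le d,\qquad m^\star(\eps)\ge A^{-1}(1+\sigma^2/\eps)\,N^\star(\eps).
\end{equation}

\subsection{Covering and Merging}

The upper bound is built in two stages. We cover all accuracies with a short list of gradings, and then merge members of the list.

\begin{lem}
\label{lem:cover}
For every instance and every integer $J\ge1$ there are $g^1,\dots,g^J\in\cG_C$ with
\[
\min_iN_{g^i}(\eps)\le24\,d^{1/(J+1)}N^\star(\eps)\qquad\text{for all }0<\eps\le\cR_0^\star/2 .
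\]
\end{lem}

\begin{proof}
On this range $N^\star$ is nonincreasing. It is also continuous, because
\[
\eps/N^\star(\eps)=\sup\big\{(\eps-b)_+/S_g(b):\ g\in\cG_C,\ 0\le b\le\cR_0^\star/2\big\}
\]
is positive and, by \cref{lem:basic}(ii), $12$-Lipschitz. Since $c_j\ge e_j$ for every grading, $N^\star(\eps)\ge S(e,\eps)\to d$ as $\eps\to0$.

Let $K=d^{1/(J+1)}$. For $1\le i\le J$ the set $I_i=\{\eps:N^\star(\eps)\le K^i\}$ is therefore empty or an interval $[\eps_i,\cR_0^\star/2]$ with $\eps_i>0$. In the first case take any $g^i$. In the second take $g^i$ with $N_{g^i}(\eps_i)\le2K^i$, so that $N_{g^i}\le2K^i$ on $I_i$.

Given $\eps$, let $i\in\{1,\dots,J+1\}$ be least with $N^\star(\eps)\le K^i$. Then $N^\star(\eps)\ge K^{i-1}/12$. If $i\le J$ use $g^i$. If $i=J+1$ use any member of the list, since $N_g\le d=K^{J+1}$.
\end{proof}

\begin{lem}
\label{lem:merge}
Set $\psi_C(n)=nC^2/(n+C^2-1)$ and $\psi_\infty(n)=n$. Given $n$ gradings in $\cG_C$ with caps $c^1,\dots,c^n$, there is a grading in $\cG_C$ whose caps satisfy $c\le\psi_C(n)\,c^i$ for every $i$.
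\end{lem}

\begin{proof}
Let $u^1,\dots,u^n$ be the weights, $\bar u_j=\max_iu^i_j$, and $s=\langle\alpha,\bar u\rangle$. The inequality $\max\bar u\le C^2\min\bar u$ is inherited from the $u^i$. So $\bar u/s$ is the weight vector of a grading in $\cG_C$, and its caps are at most $s\,c^i$.

Partition the coordinates into sets $T_i$ on which $\bar u=u^i$, and let $x_i=\sum_{j\in T_i}\alpha_j$. Then $s=\sum_ip_{g^i}(T_i)\le n$. For $\kappa=C^2<\infty$, \cref{eq:share} and concavity give
\[
s\le\sum_i\varphi_\kappa(x_i)\le n\,\varphi_\kappa(1/n)=\psi_C(n).\qedhere
\]
\end{proof}

\subsection{Stratified Instances}

The hard instances have profiles that are uniform within levels, as in \cite[Cor.~3]{GLLM}, and levels whose dimensions grow geometrically. Each level has an accuracy at which a tuned grading need not estimate it at all, because that level receives a large share of the budget. A fixed grading cannot give a large share to every level.

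Let $L\ge1$, $d\ge2^L$ and $k=\lfloor d^{1/L}\rfloor\ge2$. Partition the coordinates into
\[
V_0=\{1\},\qquad V_l=\{k^{l-1}<j\le k^l\}\quad(1\le l<L),\qquad V_L=\{k^{L-1}<j\le d\},
\]
so that $d_l:=|V_l|\ge(k-1)k^{l-1}$ for $l\ge1$. Given positive $a_0,\dots,a_L$ with sum $1$ and $\beta>0$, set
\begin{equation}
\label{eq:instance}
\alpha_j=a_l/d_l,\qquad\tau_j=\tau_1\beta^l\qquad(j\in V_l),
\end{equation}
with $\tau_1$ fixed by $\sum_j\tau_j=1$. The noise level is arbitrary.

\begin{prop}
\label{prop:level}
Let $\kappa$ be finite with $1<\kappa\le C^2$. Let $\rho\ge1$, $0<\eta<1$ and $\beta\le\min\{1/\kappa,\ a_0/(4\rho)\}$. For each $l\in\{1,\dots,L\}$ there is an accuracy $\eps_l\le\cR_0^\star/2$ such that every grading $g$, clipped or not, with
\[
p_g(V_l)\le(1-\eta)\,\varphi_\kappa(a_l)/\rho
\]
satisfies
\[
\frac{m_g(\rho\eps_l)}{m^\star(\eps_l)}\ge\frac{\eta^2}{720A\rho}\,d^{1/L}.
\]
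\end{prop}

\begin{proof}
Put
\[
E_l=\sum_{j\in V_l}e_j=a_l\tau_1\beta^l,\qquad b_l=\frac{E_l}{\varphi_\kappa(a_l)},\qquad\eps_l=\frac{b_l}{1-\eta/2}.
\]
Then $\rho\eps_l\le2\rho\tau_1\beta\le a_0\tau_1/2=e_1/2$. Every grading has $c_1\ge e_1$. Hence $\eps_l\le\cR_0^\star/2$, and \cref{eq:two-sided} applies to every grading at both $\eps_l$ and $\rho\eps_l$.

Consider the grading whose weights are proportional to $\kappa$ on $V_l$ and to $1$ elsewhere. It lies in $\cG_C$. Its caps equal $b_l$ on $V_l$ and are at most $\kappa\beta b_l\le b_l$ on all later levels. Only the $k^{l-1}$ earlier coordinates contribute to $S$ at $b=b_l$, so its effective dimension at $\eps_l$ is at most $2k^{l-1}/\eta$. Thus
\begin{equation}
\label{eq:tuned}
m^\star(\eps_l)\le120\,(1+\sigma^2/\eps_l)\,k^{l-1}/\eta .
\end{equation}

Now let $g$ be as in the statement, with caps $c$. Since $e_j=E_l/d_l$ on $V_l$,
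\[
\frac1{d_l}\sum_{j\in V_l}\frac{\rho\eps_l}{c_j}=\frac{\rho\eps_l\,p_g(V_l)}{E_l}\le\frac{1-\eta}{1-\eta/2}\le q:=1-\frac\eta2 .
\]
The function $\chi(x)=(1-\sqrt x)_+^2$ is convex and nonincreasing. For $0\le x<1$, Jensen's inequality gives
\[
S_g(x\rho\eps_l)\ge d_l\,(1-\sqrt{xq})^2\ge d_l\,(1-x)(1-q),
\]
where the last step is $(\sqrt x-\sqrt q)^2\ge0$. Hence $N_g(\rho\eps_l)\ge\eta d_l/2$, and
\[
m_g(\rho\eps_l)\ge\frac{\eta}{2A\rho}\,(1+\sigma^2/\eps_l)\,(k-1)k^{l-1}.
\]
Divide by \cref{eq:tuned} and use $k-1\ge(k+1)/3\ge d^{1/L}/3$.
\end{proof}

\subsection{The Optimal Overhead}

\begin{thm}
\label{thm:staircase}
Let $1<C\le\infty$, $1\le\rho<C^2$ and $r\ge1$. Let $n\ge1$ be the largest integer with $\psi_C(n)\le\rho$, that is,
\[
n=\Big\lfloor\frac{\rho\,(C^2-1)}{C^2-\rho}\Big\rfloor\quad(C<\infty),\qquad n=\lfloor\rho\rfloor\quad(C=\infty).
\]
\begin{enumerate}
\item[(i)] For all $d\ge2$, $\ \cK_d(\rho,r,C)\le612A\,d^{1/(rn+1)}$.
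\item[(ii)] Suppose that $r=1$, or $\rho=1$, or $C=\infty$. There is $c_0=c_0(\rho,r,C)>0$ such that
\[
\cK_d(\rho,r,C)\ge c_0\,d^{1/(rn+1)}\qquad\text{for all }d\ge2^{rn+1}.
\]
For each $d$, one pair of profiles gives this bound at every noise level. If $C=\infty$, then $c_0$ depends only on $\rho$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Apply \cref{lem:cover} with $J=rn$, and let $K=d^{1/(J+1)}$. Split the list into $r$ groups of $n$ and merge each group by \cref{lem:merge}. By \cref{lem:basic}(iii), for each $\eps\le\cR_0^\star/2$ one of the merged gradings $g$ has $N_g(\rho\eps)\le24KN^\star(\eps)$. By \cref{eq:upper} and $N^\star\ge1/12$,
\begin{equation}
\label{eq:merged}
m_g(\rho\eps)\le612\,K\Big(1+\frac{\sigma^2}{\rho\eps}\Big)N^\star(\eps).
\end{equation}
By \cref{eq:benchmark} this is at most $612AK\,m^\star(\eps)$.

(ii) Take $L=rn+1$ in \cref{eq:instance}, with $a_1=\dots=a_L=a<1/L$. We shall choose $a$, $\kappa$, $\eta$ and a threshold $\bar p$, independently of $d$, so that:
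\begin{enumerate}
\item[(a)] every $g\in\cG_C$ gives a share above $\bar p$ to at most $n$ of $V_1,\dots,V_L$;
\item[(b)] $\bar p\le(1-\eta)\varphi_\kappa(a)/\rho$.
\end{enumerate}
Since $L>rn$, for any $r$ gradings (a) yields a level whose share is at most $\bar p$ under all of them. By (b), \cref{prop:level} applies to that level once $\beta$ is small enough, and gives the claim with $c_0=\eta^2/(720A\rho)$.

Suppose $C=\infty$. Take $\bar p=1/(n+1)$, for which (a) holds because shares sum to $1$. Take $a=1/(2L)$ and $\eta=1-\sqrt{\rho/(n+1)}>0$. Then (b) holds as soon as $\kappa$ is so large that $\varphi_\kappa(a)\ge1-\eta$.

Suppose $C<\infty$ and $r=1$. Take $\kappa=C^2$ and again $\bar p=1/(n+1)=1/L$. As $a\uparrow1/L$, the ratio $\varphi_\kappa(a)/\bar p$ tends to $\psi_C(n+1)>\rho$. So (b) holds for some $a<1/L$ and $\eta>0$.

Suppose $C<\infty$ and $\rho=1$, so that $n=1$. Take $\kappa=C^2$, $a=1/(2L)$ and $\bar p=\varphi_\kappa(2a)/2$. Then (a) is \cref{eq:share} applied to a union of two levels. Strict concavity gives $\bar p<\varphi_\kappa(a)$, which is (b) for some $\eta>0$.
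\end{proof}

\begin{rem}
\label{rem:ends}
The range $\rho<C^2$ is the whole nontrivial range. Every grading in $\cG_C$ has weights $u_j\le C^2$, so the caps $\tau_j$ of the uniform grading are at most $C^2$ times its caps. By \cref{lem:basic}(iii), $\cR_m(\mathbf 1)\le C^2\cR_m^\star$ for all $m$, and $\Ov_\rho(\mathbf 1)\le1$ for $\rho\ge C^2$. Without a clip, the theorem shows that at any fixed slack $\Theta(\log d)$ gradings are necessary and sufficient for bounded overhead.
\end{rem}

\begin{rem}
\label{rem:basis}
For $r=1$ or $C=\infty$, a change of basis does not avoid the lower bound. The profiles do not see the signs of $w^*$, so consider any ellipsoid $\{\theta^\top Q\theta\le1\}$, $Q\succ0$, that contains every sign change of $\Sigma^{1/2}w^*$. Averaging over signs shows that the shares $\sum_{j\in V_l}e_jQ_{jj}$ sum to at most $1$. By rotation invariance \cref{thm:ellipsoid} applies, with the eigenvalues of $Q^{-1}$ as caps. The largest is at least $1/Q_{11}\ge e_1$, and $S=\tr\chi(bQ)\ge\sum_j\chi(bQ_{jj})$ by convexity. The proof of \cref{prop:level} now goes through with $Q_{jj}$ in place of $1/c_j$.
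\end{rem}

\subsection{Risk at Equal Sample Size}

The separation in \cite[Thm.~4.1]{GLLM} is stated as a ratio of risks at a common sample size. In that form the price of a fixed grading can be determined with its leading constant. Define
\[
\varrho_d(C)=\sup\ \inf_{g\in\cG_C}\ \sup_{m\ge0}\ \frac{\cR_m(g)}{\cR_m^\star},
\]
where the first supremum is over instances with $\cR_0^\star\le\sigma^2$.

For $C=\infty$ this condition says that the signal-to-noise ratio is at most one. Indeed, let $E=\sum_je_j=\E\langle w^*,x\rangle^2$. The identity $\sum_je_j/c_j=1$ forces $c_{\max}\ge E$, and the weights $u^0=\tau/E$ have all caps equal to $E$. So $\cR_0^\star=E$.

\begin{thm}
\label{thm:risk}
As $d\to\infty$,
\[
\varrho_d(\infty)=(1+o(1))\,\frac{\log d}{\log\log d},
\qquad\text{and}\qquad
\varrho_d(C)\to C^2\quad\text{for fixed }C<\infty .
\]
\end{thm}

\begin{proof}
For the lower bounds take $\sigma=1$, which is allowed because $\cR_0^\star\le\max_j\tau_j\le1$. If $m_g(\rho\eps)>m^\star(\eps)$, then at $m=m^\star(\eps)$ we have $\cR_m(g)>\rho\eps\ge\rho\cR_m^\star$. For finite $C$, \cref{thm:staircase}(ii) therefore gives $\varrho_d(C)\ge\rho$ for each $\rho<C^2$ and all large $d$, while \cref{rem:ends} gives $\varrho_d(C)\le C^2$.

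Let $C=\infty$, write $D=\log d/\log\log d$, and fix $\eta\in(0,1)$. For the lower bound take
\[
L=\lfloor(1-\eta)D\rfloor,\qquad\rho=(1-\eta)^2L,\qquad a_1=\dots=a_L=\frac1{2L},
\]
with $\kappa$ so large that $\varphi_\kappa(a_1)\ge1-\eta$ and $\beta$ as in \cref{prop:level}. Every grading gives one of $V_1,\dots,V_L$ a share at most $1/L\le(1-\eta)\varphi_\kappa(a_1)/\rho$. For large $d$ we have $d^{1/L}\ge(\log d)^{1/(1-\eta)}$ and $1\le\rho\le\log d$, so the ratio in \cref{prop:level} exceeds $1$. Hence $\varrho_d(\infty)\ge(1-\eta)^2L$.

For the upper bound take
\[
J=\lceil(1+\eta)D\rceil,\qquad K=d^{1/(J+1)},\qquad H=1224AK,\qquad\rho=J+H .
\]
Since $K\le(\log d)^{1/(1+\eta)}$, we have $\rho=(1+\eta+o(1))D$. Let $u^1,\dots,u^J$ be the weights of the gradings of \cref{lem:cover}, and let $g$ have weights
\[
u=\rho^{-1}\big(Hu^0+u^1+\dots+u^J\big).
\]
Its caps are at most $\rho$ times those of each listed grading, so \cref{eq:merged} holds for $g$. Its caps are also at most $\rho E/H$.

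Fix $m$ and $\eps>\cR_m^\star$. If $\eps\ge E/H$, then $\cR_m(g)\le\rho E/H\le\rho\eps$. Otherwise $\eps\le\cR_0^\star/2$ and $1\le\sigma^2/(H\eps)$, so \cref{eq:merged,eq:benchmark} give
\[
m_g(\rho\eps)\le1224K\,\frac{\sigma^2}{H\eps}\,N^\star(\eps)=\frac{\sigma^2}{A\eps}\,N^\star(\eps)\le m^\star(\eps)\le m .
\]
Again $\cR_m(g)\le\rho\eps$. Letting $\eps\downarrow\cR_m^\star$ gives $\varrho_d(\infty)\le\rho$. Since $\eta$ was arbitrary, the theorem follows.
\end{proof}

\section{Grade Selection}
\label{sec:selection}

\subsection{The Admissible Cone}

The procedure of \cite{GLLM} minimises $\Lambda$ over $\cG_C$. Its output satisfies $\Lambda\le1$, as do the uniform grading and every admissible grading. This one inequality can force the largest overhead that any grading has.

\begin{prop}
\label{prop:cone}
Let $1<C\le\infty$ and $1\le\rho<C^2$.
\begin{enumerate}
\item[(i)] On every instance, every grading has $\Ov_\rho(g)\le324A\,d$.
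\item[(ii)] There is $c_0=c_0(\rho,C)>0$ such that, for every $d\ge2$, some instance with $\alpha\ne\tau$ has $\Ov_\rho(g)\ge c_0d$ for all $g$ with $\Lambda(g)\le1$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) By \cref{eq:upper}, $m_g(\rho\eps)\le27(1+\sigma^2/\eps)\,d$. Divide by \cref{eq:benchmark}.

(ii) Take $L=1$ in \cref{eq:instance} and a finite $\kappa\in(\rho,C^2]$. Since $\varphi_\kappa(x)/x\to\kappa$ as $x\to0$, we may fix $a_1$ and $\eta>0$ with $a_1\le(1-\eta)\varphi_\kappa(a_1)/\rho$. Write $s_l=\sum_{j\in V_l}\tau_j$, and take $\beta$ as in \cref{prop:level} and so small that $s_1<a_1$.

Let $p=p_g(V_1)$. The Cauchy--Schwarz inequality on each level gives
\[
\Lambda(g)=\sum_j\frac{\tau_j}{u_j}\ge h(p):=\frac{a_0s_0}{1-p}+\frac{a_1s_1}{p}.
\]
The function $h$ is convex, $h(a_1)=1$, and $h'(a_1)=s_0/a_0-s_1/a_1>0$. So $\Lambda(g)\le1$ forces $p\le a_1$, and \cref{prop:level} applies.
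\end{proof}

\begin{rem}
\label{rem:saving}
Applied to $g=\mathbf 1$ and $\rho=1$, the proposition shows that the largest saving in minimax sample size over the ungraded model is $\Theta_C(d)$, at every clip $C>1$. The bound $C^2$ of \cite[Prop.~10]{GLLM} limits the gain $1/\Lambda$, and by \cref{rem:ends} it limits the ratio of minimax risks. It does not limit the ratio of minimax sample sizes.
\end{rem}

\subsection{An Optimal Rule in Closed Form}

Without a clip, the order $\sqrt d$ is attained by an explicit grading. It is the one whose Pinsker weights equal the classical oracle weights $e_j/(e_j+t)$ of the target (cf.\ \cite{DLM}), with $t$ chosen so that their squares sum to $\sqrt d$.

\begin{prop}
\label{prop:closed-form}
Let $C=\infty$. Define $t>0$ and $g$ by
\[
\sum_{j=1}^d\Big(\frac{\alpha_j\tau_j}{\alpha_j\tau_j+t}\Big)^2=\sqrt d,
\qquad
g_j=\frac{\alpha_j\tau_j+t}{\sqrt{\tau_j}} .
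\]
Then $\Ov_1(g)\le720A\sqrt d$ at every noise level.
\end{prop}

\begin{proof}
The sum decreases continuously from $d$ to $0$ as $t$ grows, so $t$ exists and is unique. Put $\omega_j=e_j/(e_j+t)$, $F(\omega)=\sum_je_j(1-\omega_j)^2$ and $b=F(\omega)$. The caps of $g$ are proportional to $\tau_jg_j^2=(e_j+t)^2$, and $\sum_je_j/c_j=1$ gives $c_j=b/(1-\omega_j)^2$. Hence $S_g(b)=\|\omega\|_2^2=\sqrt d$.

Let $\eps\le\cR_0^\star/2$, let $g'$ be any grading with caps $c'$, and let $0\le b'<\eps$. We claim that
\begin{equation}
\label{eq:compare}
N_g(\eps)\le12\sqrt d\ \frac{S_{g'}(b')}{1-b'/\eps}.
\end{equation}
If $S_{g'}(b')\ge\sqrt d$, this follows from $N_g\le d$. Otherwise put $\omega'_j=(1-\sqrt{b'/c'_j})_+$, so that $\|\omega'\|_2\le\|\omega\|_2$. The vector $\omega$ minimises $F+t\|\cdot\|_2^2$, and therefore
\[
b=F(\omega)\le F(\omega')\le b'\sum_je_j/c'_j=b'.
\]
Thus $N_g(\eps)\le\sqrt d/(1-b'/\eps)$, and \cref{eq:compare} follows from \cref{lem:basic}(ii). Taking infima gives $N_g(\eps)\le12\sqrt d\,N^\star(\eps)$. Conclude with \cref{eq:two-sided,eq:benchmark}.
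\end{proof}

\subsection{Scope and Remaining Theoretical Work}

The results concern the criterion by which \cite{GLLM} values a graded prior: the minimax risk of the calibrated class, for a linear read-out under Gaussian design. They do not bound the error of a particular algorithm at the single point $w^*$, nor that of a trained transformer. The lower bounds are worst-case over profiles and use levels of unequal dimension. They are consistent with \cite[Thm.~4.1]{GLLM}, which assumes equal dimensions and is confined to its window.

Two questions remain. \Cref{thm:staircase} settles a single grading for all $\rho$ and $C$, but when $r>1$, $\rho>1$ and $C<\infty$ hold together we have not matched its upper bound. The unclipped upper bound in \cref{thm:risk} uses the condition on the signal-to-noise ratio, and we have not determined the risk ratio without it.

\end{document}
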